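# Asynchronous Paracontractions with a Fixed Step and Unbounded Delays, with Application to the ART Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the iteration

$$x_{i+1}=x_i-\lambda_i(I-P_{j_i})x_{\sigma(i)},\qquad \sigma(i)\le i,$$

performed by $p$ processors, each of which reads a shared vector and later adds a correction to it in one indivisible operation. The steps $\lambda_i$ stay away from zero. No bound is placed on the delays or on the gaps between uses of an index.

If $P_1,\dots,P_n$ are paracontracting in a common norm, the iterates converge whenever $\lambda_i\le c/p$, where $c$ depends only on the matrices. Up to relaxation of the $P_j$, this hypothesis is also necessary. For the algebraic reconstruction technique (ART) with consistent data, instantaneous reading and $p\ge2$, the largest safe step bound lies between $s/(4(p-1))$ and $s/(p-1)$, where $s$ is defined by a single late correction. The number $s$ has a positive lower bound depending only on $n$, but can be exponentially small in $n$. If each row is drawn at random after the reading, a step of order $1/p$ is safe for every system, even when the delays depend on the draws.

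## INTRODUCTION

Two classical results frame the theory of asynchronous linear iterations. Chazan and Miranker [5] proved that chaotic relaxation converges under all delays only for generalized diagonally dominant matrices, and damping does not enlarge this class. Elsner, Koltracht, and Neumann [7] proved that an asynchronous form of ART converges for every consistent system, provided that the delays are bounded. The accepted division is therefore between diagonal dominance and a bound on the delays; see [3, Chapters 6 and 7]. We show that on a shared memory machine one can do without both, and we find what this costs.

A matrix $P$ is *paracontracting* in a norm $\|\cdot\|$ if $\|Px\|<\|x\|$ whenever $Px\ne x$. In [7] a processor averages its result with the shared vector. Heaton and Censor [9] replaced the averaging by the addition of a correction, as in the asynchronous Kaczmarz and Gauss–Seidel methods of [2, 4, 12]. This is the iteration studied here. Their theorem covers nonexpansive operators, but it requires an almost cyclic order, a delay bound $\tau$, and steps below $1/(2\tau+1)$. The analyses in [2, 4, 12] also assume a delay bound.

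Several ways around this assumption are known. Hannah and Yin [8] shorten the step when the delay is long. Cheung and Cole [6] make it proportional to the time since the last update. Wu et al. [16] change the update rule. For stochastic gradient descent, Koloskova et al. [11] and Mishchenko et al. [14] showed that the number of processors can replace the maximal delay, and delay-independent constant steps are obtained in [17]. We borrow the idea of counting concurrent jobs. In those methods a correction is the gradient of one common function on average. Here the corrections come from different operators in an arbitrary order.

Section 1 describes the model of computation, and Section 2 contains the deterministic results. Theorem 1 shows that paracontractivity gives convergence with a fixed step under arbitrary delays. It applies to every symmetric positive definite system. It also bounds the iterates for inconsistent data, which extends the sequential theorems of [1, 13] to this iteration.

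Theorem 2, the central result, determines the critical step of ART within a factor of four, for every system and every $p\ge2$. It shows that $\tau$ cannot simply be replaced by $p$ in the bound of [9]: two processors may already require an exponentially small step. Theorem 3 extends fixed-step convergence to strongly convex minimization.

In Section 3 we show that a random choice of rows removes the dependence on the system.

## 1. RECONSTRUCTION IN SHARED MEMORY

Throughout, $|\cdot|$ is the Euclidean norm or the matrix norm it induces. Let $P_1,\dots,P_n$ be $k\times k$ matrices, and put

$$S_j=I-P_j,\qquad M=\bigcap_j N(S_j),\qquad M^c=\sum_j R(S_j),$$

where $N$ and $R$ denote nullspace and range.

A *schedule* is a family of jobs. Job $l$ has a time interval $I_l=(r_l,w_l)\subset(0,\infty)$, an index $j_l\in\{1,\dots,n\}$, and a step $\lambda_l>0$. All endpoints are distinct, and only finitely many lie in any bounded set. The job reads the shared vector at time $r_l$ and writes its correction at time $w_l$:

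$$x(t)=x_0-\sum_{w_l<t}d_l,\qquad d_l=\lambda_lS_{j_l}x(r_l).\tag{1}$$

Thus $x(w_l)$ is the shared vector just before job $l$ writes.

We speak of a *$p$-schedule* if no instant belongs to more than $p$ of the intervals. Any run on $p$ processors gives such a schedule, whatever their speeds. It satisfies

$$\text{each } w_m \text{ belongs to at most } p-1 \text{ of the intervals } I_l.\tag{2}$$

The number of writes within one interval is unrestricted. The model of [5] differs in allowing one outdated value to serve arbitrarily many updates.

A schedule has *step bound* $\lambda$ if $\inf\lambda_l>0$ and $\sup\lambda_l\le\lambda$. It is *admissible* if every index occurs infinitely often. We allow *inconsistent reading* only where we say so. It means that $x(r_l)$ in (1) is replaced by a vector $\hat x_l$, each coordinate of which is taken from $x(t)$ at its own instant $t\in[r_l,w_l]$.

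In tomography each ray gives an equation $\langle a_j,x\rangle=f_j$ for the pixel values, where we scale $a_j\in\mathbb R^k$ to unit length. *Asynchronous ART* uses

$$d_l=\lambda_l\big(\langle a_{j_l},x(r_l)\rangle-f_{j_l}\big)a_{j_l}.\tag{3}$$

If the system is consistent, subtracting a solution turns (3) into (1) with $S_j=Q_j:=a_ja_j^T$.

Coordinate relaxation for a symmetric positive definite matrix $A$ with unit diagonal is the case $S_j=e_je_j^TA$. Here the $P_j$ are orthogonal projections in the energy inner product. If $A$ is written as the Gram matrix of $a_1,\dots,a_n$, the map $z\mapsto\sum z_ja_j$ carries this iteration into ART.

## 2. MAIN RESULTS

**THEOREM 1.** *Let $P_1,\dots,P_n\in\mathbb C^{k,k}$ be paracontracting in a common norm. There are $c,C>0$, depending only on these matrices, such that the following holds for every $p$ and every $p$-schedule with step bound $c/p$.*

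(a) *Even with inconsistent reading, $\sum_l|d_l|\le C|x_0|$, and $x(t)$ tends to a vector $y$ fixed by every $P_j$ that is used infinitely often. If the norm is smooth and the schedule is admissible, $y$ is the projection of $x_0$ on $M$ along $M^c$.*

(b) *If the norm is smooth and the corrections are $d_l=\lambda_lS_{j_l}(x(r_l)-b_l)$, with arbitrary vectors $b_l$, then*

$$\sup_t|x(t)-x_0|\le C\sup_l|x_0-b_l|.$$

We need a lemma on the sequential iteration. It is due to Vladimirov, Elsner, and Beyn [15]. We include a proof, which uses the compactness argument of [7, Lemma 4].

**LEMMA 1.** *Under the hypothesis of Theorem 1 there are a seminorm $\nu$ and a constant $\Gamma$ with $\nu(x)\le\Gamma|x|$ and*

$$\nu(x-\lambda S_jx)\le\nu(x)-\lambda|S_jx|\qquad(0\le\lambda\le1,\ 1\le j\le n).\tag{4}$$

*Proof.* Let $\delta(x)$ be the distance from $x$ to $M$ in the given norm. No $P_j$ increases $\delta$. We claim that there is a $q<1$ with $\delta(Wx)\le q\delta(x)$ for every product $W$ containing all the $P_j$.

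Otherwise there are such products $W_m$ and vectors $x_m\to x$ with $\|x_m\|=\delta(x_m)=1$ and $\delta(W_mx_m)\to1$. Then $x\notin M$. Along a subsequence, the first factor applied in $W_m$ that does not fix $x$ is always the same $P_i$. It acts on a vector $y_m$ with $\|y_m-x\|\le\|x_m-x\|$. Hence $\delta(W_mx_m)\le\|P_iy_m\|\to\|P_ix\|<1$, a contradiction.

We now show by induction on $n$ that every trajectory $x_{i+1}=P_{j_i}x_i$ has length at most a constant times $\|x_0\|$. The case $n=0$ is trivial. Lengths are unchanged by translation along $M$, so a trajectory omitting some index has length at most $\Gamma'\delta(x_0)$. Cut a general trajectory into minimal segments containing all indices, followed possibly by a remainder that omits one. A piece starting at $x$ has length at most $(\Gamma'+2)\delta(x)$. The total length is therefore at most $(\Gamma'+2)\delta(x_0)/(1-q)$.

Let $\nu(x)$ be the supremum of the Euclidean lengths of the trajectories starting at $x$. This is a seminorm, and $\nu(P_jx)+|S_jx|\le\nu(x)$. Convexity gives (4). ∎

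*Proof of Theorem 1.* Let $L\ge\max|S_j|$ be positive, and let $c\le\min\{1,1/(2L(1+\Gamma))\}$. Put $e_l=d_l-\lambda_lS_{j_l}x(w_l)$. The vector $\hat x_l-x(w_l)$ is the sum of the $d_m$ with $w_m\in I_l$, each with some coordinates set to zero. Thus

$$|e_l|\le\frac{cL}{p}\sum_{w_m\in I_l}|d_m|.$$

By (4), the write of job $l$ lowers $\nu$ by at least $|d_l|-(1+\Gamma)|e_l|$. Summing over the writes before any given time and using (2), we obtain

$$\tfrac12\sum|d_l|\le\nu(x_0)\le\Gamma|x_0|.\tag{5}$$

So $x(t)$ has a limit $y$. If the schedule is infinite, then $\hat x_l\to y$ and $S_{j_l}\hat x_l=d_l/\lambda_l\to0$. This proves the first assertion of (a).

Suppose that the norm is smooth. By [7, Lemmas 2 and 3], the $P_j^*$ are paracontracting in the dual norm, and $M$ and $M^c$ are complementary. Since $y-x_0\in M^c$, the rest of (a) follows.

For (b), decrease $c$ and increase $\Gamma$ so that (5) also holds for the adjoints. Fix a time $T$ and a vector $\phi$, and retain only the jobs with $w_l<T$. Define, backwards in time,

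$$\phi(t)=\phi-\sum_{r_l>t}g_l,\qquad g_l=\lambda_lS_{j_l}^*\phi(w_l).$$

This is iteration (1) for the adjoints and the time-reversed schedule, which is again a $p$-schedule. Hence $\sum|g_l|\le2\Gamma|\phi|$. Since $\langle\phi(w_l),d_l\rangle=\langle g_l,x(r_l)-b_l\rangle$, we have

$$\langle\phi,d_l\rangle=\langle g_l,x_0-b_l\rangle-\sum_{m:\,w_m<r_l}\langle g_l,d_m\rangle+\sum_{m:\,r_m>w_l}\langle g_m,d_l\rangle.$$

On summing over $l$, the two double sums cancel, leaving

$$\langle\phi,x_0-x(T)\rangle=\sum_l\langle g_l,x_0-b_l\rangle.$$

This proves (b) with $C=2\Gamma$. ∎

**REMARK.** Suppose that (1) converges for every $x_0$ and every 1-schedule, admissible or not, with some constant step $\lambda$. Then all left infinite products of the matrices $I-\lambda S_j$ converge. By [15], a finite family with this property is paracontracting in some norm. Hence, for any $p$, *some constant step gives convergence under all $p$-schedules if and only if the matrices $I-\lambda S_j$ are paracontracting in a common norm for some $\lambda>0$.* Taking $b_l=f_{j_l}a_{j_l}$ in (b) shows that (3), with step bound $c/p$, stays bounded for inconsistent data.

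We turn to the size of the step in ART. Let $\mathcal W$ consist of $I$ and all finite products of the matrices $I-\mu Q_j$, where $\mu\in[0,1]$ may vary from factor to factor. Define the *delay margin* of $a_1,\dots,a_n$ by

$$s=\max\{\theta\ge0:\ |W-\theta Q_j|\le1\text{ for all }W\in\mathcal W\text{ and all }j\}.\tag{6}$$

The matrix $W-\theta Q_j$ describes one correction that is read before a sequential run and written after it. The set in (6) is a closed interval containing $0$, and the choice $W=I-Q_j$ shows that $s\le1$.

**THEOREM 2.** *Consider asynchronous ART for a consistent system of $n$ equations with delay margin $s$, and let $p\ge2$.*

(a) *If $\lambda<s/(4(p-1))$, then for every admissible $p$-schedule with step bound $\lambda$, $x(t)$ converges to the solution nearest to $x_0$.*

(b) *If $\lambda>s/(p-1)$, there is a periodic admissible $p$-schedule with step bound $\lambda$ under which $x(t)$ diverges exponentially for some $x_0$.*

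(c) *There is an $s_n>0$, depending only on $n$, such that $s\ge s_n$.*

(d) *For every even $n\ge10$ there is a system with $s<2^{5-n/2}$. For this system, every constant step in $[2^{5-n/2},1]$ leads to divergence for some $x_0$ under some periodic admissible 2-schedule.*

Definition (6) concerns sequential runs, whereas the writes within a job's interval are themselves late and may increase the error. The next two lemmata bridge this gap. By a *path* we mean a polygon with each edge parallel to one of the $a_j$. Its *variation* is the total variation of $|x|^2$ as $x$ moves continuously along it.

**LEMMA 2.** *If a path from $x$ to $x'$ has variation $V$, there is a $W\in\mathcal W$ such that*

$$|x'-Wx|^2+\tfrac12\big(|x|^2-|Wx|^2\big)\le V.$$

*Proof.* Subdivide each edge parallel to $a_j$ at the point, if any, where it crosses $a_j^\perp$. Let $z$ run through the vertices. Along an edge with direction $a=a_j$, the number $\langle a,z\rangle$ changes from $v$ to $v'$, where either $v'=\kappa v$ or $v=\kappa v'$ for some $\kappa\in[0,1]$. The variation of that edge is $|v^2-v'^2|$.

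Let a second point $y$ start at $x$, and apply $I-(1-\kappa)Q_j$ to it for this edge. Then $w=\langle a,y\rangle$ becomes $\kappa w$. Consider $\Phi=|z-y|^2-\frac12|y|^2$. If $v'=\kappa v$, the change in $\Phi$ is

$$(1-\kappa^2)\big(\tfrac12w^2-(v-w)^2\big)\le(1-\kappa^2)v^2.$$

If $v=\kappa v'$, the change is

$$(v'-\kappa w)^2-(\kappa v'-w)^2+\tfrac12(1-\kappa^2)w^2=(1-\kappa^2)\big(v'^2-\tfrac12w^2\big)\le(1-\kappa^2)v'^2.$$

In both cases the bound equals the variation of the edge. Summing over the edges proves the lemma. ∎

**LEMMA 3.** *If a path from $x$ to $x'$ has variation $V$, and $u=\langle a_j,x\rangle$, $v=\langle a_j,x'\rangle$, then*

$$\tfrac14s^2u^2-suv\le V.$$

*Proof.* Take $W$ from Lemma 2 and put $w=\langle a_j,Wx\rangle$. The inequality $|Wx-sQ_jx|^2\le|x|^2$ reads

$$s^2u^2-2suw\le|x|^2-|Wx|^2.$$

Add to it

$$-\tfrac12s^2u^2-2su(v-w)\le2(v-w)^2\le2|x'-Wx|^2.$$

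By Lemma 2 the result is $\frac12s^2u^2-2suv\le2V$. ∎

*Proof of Theorem 2.* We may assume that $f=0$.

(a) The iterates form a path with one edge for each job. Let $V_l$ be the variation of the edge of job $l$, and let $H_l$ be the part of it contributed by increase of $|x|^2$. Put

$$u_l=\langle a_{j_l},x(r_l)\rangle,\qquad v_l=\langle a_{j_l},x(w_l)\rangle,\qquad\theta_l=\lambda_lu_l.$$

Along this edge, $|x|^2$ equals a constant plus $(v_l-\tau\theta_l)^2$, $0\le\tau\le1$. Its derivative in $\tau$ is at most $2\theta_l(\theta_l-v_l)$. Now $\lambda_l\le s/4$, so Lemma 3, applied to the path from $x(r_l)$ to $x(w_l)$, gives

$$H_l\le2\lambda_l\max\{0,\lambda_lu_l^2-u_lv_l\}\le\frac{2\lambda}{s}\sum_{w_m\in I_l}V_m.$$

Let $V$ and $H$ be the sums of $V_l$ and $H_l$ over the writes before time $T$. By (2), $H\le2\lambda(p-1)V/s$. Also $V=|x_0|^2-|x(T)|^2+2H$. Therefore

$$\Big(1-\frac{4\lambda(p-1)}{s}\Big)V\le|x_0|^2-|x(T)|^2,$$

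and the whole path has finite variation. Since $V_l\ge\theta_l^2/2$ and $\inf\lambda_l>0$, it follows that $u_l\to0$.

Fix $j$ and $t$. Apply Lemma 3 to the path from $x(t)$ to $x(r_l)$, and let $r_l\to\infty$ through the jobs with $j_l=j$. We obtain

$$\tfrac14s^2\langle a_j,x(t)\rangle^2\le\sum_{w_m\ge t}V_m.$$

Hence all residuals tend to zero. As $x(t)-x_0$ lies in the span of the $a_j$, assertion (a) follows.

(b) Choose $\theta$ with $s<\theta<(p-1)\lambda$, and then $W\in\mathcal W$ and $j$ with $|W-\theta Q_j|>1$. By continuity we may assume that every factor of $W$ has $0<\mu<1$ and that every index occurs in $W$. Writing each factor as a power, we may also assume that every $\mu\le\lambda$.

Let $p-1$ processors read the shared vector, each with index $j$ and step $\theta/(p-1)$. Let the remaining processor apply the factors of $W$, and then let the others write. This multiplies the shared vector by $B=W-\theta Q_j$. The same procedure with the factors reversed multiplies it by $B^T$. Alternating the two produces the powers of $B^TB$, which has the eigenvalue $|B|^2>1$.

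(c) We use a theorem of Kirchheim, Kopecká, and Müller [10]: given $m$ and $d$, there is a $K\ge1$ such that every product $W$ of orthogonal projections on any $m$ subspaces of $\mathbb R^d$ satisfies

$$|x-Wx|^2\le K\big(|x|^2-|Wx|^2\big).\tag{7}$$

By restricting to the span of the $a_j$ we may assume that they lie in $\mathbb R^n$. In $\mathbb R^{n+1}$, projecting on $(\sqrt\mu\,a_j,\sqrt{1-\mu})^\perp$ and then on $\mathbb R^n\times\{0\}$ acts on $\mathbb R^n$ as $I-\mu Q_j$. So (7), with $m=d=n+1$, holds for those members of $\mathcal W$ whose factors share one value of $\mu$. These are dense in $\mathcal W$, so (7) holds throughout $\mathcal W$.

With $\theta=1/K$, $u=\langle a_j,x\rangle$ and $w=\langle a_j,Wx\rangle$, we get

$$|Wx-\theta Q_jx|^2=|Wx|^2-2\theta uw+\theta^2u^2\le|Wx|^2+\theta(u-w)^2\le|x|^2.$$

Thus $s\ge1/K$.

(d) Let $n=2m+2$ and $\eta>0$. In $\mathbb R^{m+2}$, with coordinates $(\xi,\zeta,y_1,\dots,y_m)$, take the hyperplanes

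$$y_i=\pm\eta2^{-i}\xi\quad(1\le i\le m),\qquad y_1+\dots+y_m=\eta\zeta,\qquad\zeta=0.$$

Let $a$ be the unit normal of the last one, and put $Q=aa^T$. A choice of one sign for each $i$, together with the equation $\sum y_i=\eta\zeta$, defines the line spanned by

$$(1,\tau,\pm\eta2^{-1},\dots,\pm\eta2^{-m}),\qquad\tau=\sum_i\pm2^{-i}.$$

The $2^m$ values of $\tau$ run from $-1+2^{-m}$ to $1-2^{-m}$ with spacing $2^{1-m}$. Let $W$ project on these lines successively, in order of increasing $\tau$. Let $x$ and $x'$ be the unit vectors with $\xi>0$ on the first and last line.

In the limit $\eta\to0$, consecutive lines make angles of at most $2^{1-m}$. Hence in this limit

$$\langle x',Wx\rangle\ge1-2^m\cdot2^{2-2m}=1-2^{2-m},\qquad-\langle a,x\rangle\langle a,x'\rangle>\tfrac13.$$

So for a fixed small $\eta$ we have $\langle x',(W-\lambda Q)x\rangle>1$ for all $\lambda\ge2^{4-m}=2^{5-n/2}$.

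For any fixed $\lambda\in(0,1]$, the projection on an intersection of the hyperplanes is a limit of products of the corresponding matrices $I-\lambda Q_j$, by [7, Theorem 1]. We may therefore replace $W$ by such a product and keep $|W-\lambda Q|>1$. This bounds $s$, and the construction in (b) gives the divergent schedule with constant step. ∎

Fixed-step convergence is not confined to linear problems. Let $F:\mathbb R^k\to\mathbb R$ be $\mu$-strongly convex with 1-Lipschitz gradient. Divide the coordinates into $n$ blocks, and let $\nabla_jF$ be the gradient with all blocks but the $j$th set to zero.

**THEOREM 3.** *Let $d_l=\lambda_l\nabla_{j_l}F(\hat x_l)$, where each block of $\hat x_l$ is read at its own instant in $[r_l,w_l]$. There is a $c>0$, depending only on $n$ and $\mu$, such that $x(t)$ converges to the minimizer of $F$ for every admissible $p$-schedule with step bound $c/p$.*

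The following lemma takes the place of Lemma 3.

**LEMMA 4.** *Let $x_{i+1}=x_i-d_i$ for $0\le i<N$, with $d_i$ supported in block $j_i$, and put*

$$\rho^2=\sum_i|d_i|\big(|\nabla_{j_i}F(x_i)|+|d_i|\big).$$

*Then $|x_i-x_0|\le K\rho$ for all $i$, where $K\ge1$ depends only on $n$ and $\mu$.*

*Proof.* Assume $\rho>0$. Call block $j$ *active* at $i$ if $\sum_{h<i,\,j_h=j}|d_h|>\rho$. Let $D_m$ be the maximum of $|x_i-x_0|$ over those $i$ at which at most $m$ blocks are active, and put $D_{-1}=0$. Fix such an $i$.

If $j$ is active at $i$, the steps taken in block $j$ while it was inactive have total length greater than $\rho$. At one of them, therefore, $|\nabla_jF(x_h)|\le\rho$. At most $m-1$ blocks are active at $h$, so $|\nabla_jF(x_0)|\le\rho+D_{m-1}$.

If $j$ is inactive at $i$, then

$$|\langle\nabla_jF(x_0),x_i-x_0\rangle|\le\sum_{h<i,\,j_h=j}|d_h|\,|\nabla_jF(x_h)|+\rho D_m.$$

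Finally, $F(x_i)-F(x_0)\le\rho^2$. Strong convexity now gives

$$\tfrac12\mu D_m^2\le2\rho^2+n(\rho+D_{m-1})D_m.$$

Hence $D_m\le(6n/\mu)(\rho+D_{m-1})$, and induction on $m$ completes the proof. ∎

*Proof of Theorem 3.* Take $c=1/(196nK^2)$. Put $u_l=\nabla_{j_l}F(\hat x_l)$, $v_l=\nabla_{j_l}F(x(w_l))$ and $V_l=|d_l|(|v_l|+|d_l|)$. Summing over the writes before time $T$, let

$$U=\sum\lambda_l|u_l|^2,\qquad E=\sum\lambda_l|u_l-v_l|^2,\qquad V=\sum V_l.$$

Then $V\le2U+\sqrt{UE}\le3U+E$. By Lemma 4,

$$|u_l-v_l|^2\le|\hat x_l-x(w_l)|^2\le4nK^2\sum_{w_m\in I_l}V_m.$$

So (2) gives $E\le V/49$, whence $E\le U/16$. It follows that

$$F(x_0)-F(x(T))\ge\sum\big(\lambda_l\langle u_l,v_l\rangle-\tfrac12\lambda_l^2|u_l|^2\big)\ge U-\sqrt{UE}-\tfrac12U\ge\tfrac14U.$$

Thus $U$ and $V$ remain bounded as $T\to\infty$. Lemma 4, applied to the tails of the run, shows that $x(t)$ converges. Since $u_l\to0$ and the schedule is admissible, $\nabla F$ vanishes at the limit. ∎

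## 3. PARALLEL IMPLEMENTATION OF ART WITH RANDOM ROWS

The divergence in Theorem 2(d) uses control over both the order of the rows and the delays. We now choose the rows at random and leave the delays free.

Fix probabilities $\pi_j>0$, and put

$$G=\sum_j\pi_jQ_j,\qquad\Psi(x)=\sum_j\pi_j\big(\langle a_j,x\rangle-f_j\big)^2.$$

The system may be inconsistent. Let $x^*$ be the minimizer of $\Psi$ nearest to $x_0$. Each processor repeats the following operations with a constant step $\lambda$:

(a) Read the shared vector.

(b) Draw an index $j$ with probability $\pi_j$, independently of all that has happened so far.

(c) Compute the correction (3) and subtract it from the shared vector.

Number the jobs $l=0,1,\dots$ in order of reading. We distinguish two kinds of infinite $p$-schedules, and attach a number $q$ to each.

(i) The times of reading and writing may depend in any way on the past, including the indices drawn for unfinished jobs. Put $q=p$.

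(ii) The times are fixed in advance. Put $q=1+(p-1)|G|$.

Case (ii) is the counterpart for ART of the constant-step result for stochastic gradients in [17]. In case (i) a late correction is no longer unbiased when it is written.

**THEOREM 4.** *In either case, if $0<\lambda\le1/(52q)$, then for every $N\ge1$*

$$\frac1N\sum_{l<N}\mathbb E\,\Psi(x(r_l))\le(1+52q\lambda)\,\Psi(x^*)+\frac{4|x_0-x^*|^2}{\lambda N}.\tag{8}$$

*If the system is consistent, $x(t)\to x^*$ almost surely.*

Put $T=I-\lambda G$. For a sequence $z=(z_l)$ of vectors, write

$$\|z\|_*^2=\lambda\sum_{l<N}\langle Gz_l,z_l\rangle.$$

The next lemma shows that the effect of withholding a correction has a bound independent of how long it is withheld.

**LEMMA 5.** *Let $J_m$ be finitely many intervals of positive integers, with no integer in more than $\kappa$ of them. Let $\Pi_l=\sum_{m:\,l\in J_m}b_m$, where the $b_m$ are vectors. If $0<\lambda\le1$, $z_0=0$ and $z_{l+1}=Tz_l+\Pi_{l+1}-\Pi_l$, then*

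$$\|z\|_*^2\le4\kappa\sum_m|b_m|^2.$$

*Proof.* By diagonalizing $G$ we may assume that $\lambda G$ is a scalar $g\in(0,1]$. With $\Pi_l=0$ for $l\le0$, the recurrence has the solution

$$z_l=\sum_{h\ge1}g(1-g)^{h-1}(\Pi_l-\Pi_{l-h}).$$

The difference $\Pi_l-\Pi_{l-h}$ is a sum of at most $2\kappa$ terms $\pm b_m$. For fixed $h$, each $m$ contributes for at most $2h$ values of $l$. Hence

$$\sum_l|\Pi_l-\Pi_{l-h}|^2\le4\kappa h\sum_m|b_m|^2.$$

The weights $g(1-g)^{h-1}$ form a probability distribution with mean $1/g$. Jensen's inequality therefore gives $g\sum_l|z_l|^2\le4\kappa\sum_m|b_m|^2$. ∎

*Proof of Theorem 4.* Put $y_l=x(r_l)-x^*$. Given the history up to the reading of job $l$, the normal equations for $x^*$ show that $d_l$ has mean $\lambda Gy_l$, and that $|d_l|^2$ has mean

$$\lambda^2\Psi(x(r_l))=\lambda^2\big(\langle Gy_l,y_l\rangle+\Psi(x^*)\big).$$

In particular, the vectors $\epsilon_l=d_l-\lambda Gy_l$ are martingale differences. Define the finite quantities

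$$Y^2=\mathbb E\|y\|_*^2,\qquad D^2=\sum_{l<N}\mathbb E|d_l|^2=\lambda Y^2+\lambda^2N\Psi(x^*).\tag{9}$$

Then $\sum_{l<N}\mathbb E|\epsilon_l|^2\le D^2$.

Let $J_m=\{l>m:r_l<w_m\}$. These are intervals, and each $l$ lies in at most $p-1$ of them. With $\Pi_l=\sum_{m:\,l\in J_m}d_m$ we have $y_l=y_0-\sum_{m<l}d_m+\Pi_l$, and hence

$$y_{l+1}=Ty_l-\epsilon_l+\Pi_{l+1}-\Pi_l.$$

Split $y$ into its responses to $y_0$, to $(\epsilon_l)$, and to $(\Pi_l)$, and measure each by $(\mathbb E\|\cdot\|_*^2)^{1/2}$. Only jobs $m<N$ contribute. Since $\lambda\sum_{l\ge0}GT^{2l}\preceq I$, the first response has size at most $|y_0|$. By the same inequality and the orthogonality of martingale differences, the second has size at most $D$.

In case (i), apply Lemma 5 to each outcome separately. The third response then has size at most $2\sqrt{p-1}\,D$.

In case (ii), split $d_m=\lambda Gy_m+\epsilon_m$ inside $\Pi_l$. We have

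$$\sum_{m<N}\mathbb E|\lambda Gy_m|^2\le\lambda|G|Y^2\le|G|D^2,$$

so by Lemma 5 the first terms contribute at most $2\sqrt{(p-1)|G|}\,D$. The second terms contribute $\sum_mL_m\epsilon_m$, where each $L_m$ is a nonrandom linear map. Lemma 5 with $\kappa=1$ gives $\|L_mb\|_*\le2|b|$. By orthogonality this contribution has size at most $2D$.

In both cases the Cauchy–Schwarz inequality yields $Y\le|y_0|+\sqrt{13q}\,D$. By (9) and the bound on $\lambda$,

$$Y^2\le2|y_0|^2+26qD^2\le2|y_0|^2+\tfrac12Y^2+26q\lambda^2N\Psi(x^*),$$

which gives (8).

If $\Psi(x^*)=0$, then $\sum_l\langle Gy_l,y_l\rangle<\infty$ almost surely. All $y_l$ lie in the range of $G$, so $y_l\to0$ and $d_l\to0$. Between consecutive readings at most $p$ corrections are written, and their job numbers tend to infinity. Hence $x(t)\to x^*$. ∎

**REMARK.** The order $1/q$ of the step cannot be improved. In case (i), take orthonormal rows. Hold back the jobs that draw the first row until there are $p$ of them, and let all other jobs finish at once. Each release multiplies the first residual by $1-p\lambda$, so the iteration diverges when $\lambda>2/p$.

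In case (ii), synchronous batches of $p$ jobs multiply the mean error by $I-p\lambda G$, while a sequential run with $\lambda\ge2$ never reduces the error. Convergence in mean square for a consistent system therefore requires $\lambda<2/\max\{1,p|G|\}\le4/q$.

Finally, consider an unscaled system $Rx=f$, with $\pi_j$ proportional to the squared row norms and $x_0=0$. Then $x^*$ is the minimum norm least squares solution, and $1/|G|=\|R\|_F^2/|R|^2$. In case (ii), as long as $p$ does not exceed this ratio, we have $q\le2$. The step and the bound (8) can then be taken independent of both $p$ and the delays. Thus the number of jobs that (8) requires for a given mean residual does not grow when they are shared among $p$ processors, however unequal their speeds.

## REFERENCES

1. R. Aharoni, P. Duchet, and B. Wajnryb, Successive projections on hyperplanes, *J. Math. Anal. Appl.* 103:134–138 (1984).
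2. H. Avron, A. Druinsky, and A. Gupta, Revisiting asynchronous linear solvers: Provable convergence rate through randomization, *J. Assoc. Comput. Mach.* 62, No. 6 (2015).
3. D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.
4. E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605.
5. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2:199–222 (1969).
6. Y. K. Cheung and R. Cole, Amortized analysis on asynchronous gradient descent, arXiv:1412.0159.
7. L. Elsner, I. Koltracht, and M. Neumann, On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data, *Linear Algebra Appl.* 130:65–82 (1990).
8. R. Hannah and W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, *J. Sci. Comput.* 76:299–326 (2018).
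9. H. Heaton and Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems, *J. Global Optim.* 74:95–119 (2019).
10. B. Kirchheim, E. Kopecká, and S. Müller, Monotone curves, *Math. Ann.* 351:81–93 (2011).
11. A. Koloskova, S. U. Stich, and M. Jaggi, Sharper convergence guarantees for asynchronous SGD for distributed and federated learning, *Adv. Neural Inform. Process. Systems* 35 (2022).
12. J. Liu, S. J. Wright, and S. Sridhar, An asynchronous parallel randomized Kaczmarz algorithm, arXiv:1401.4780.
13. R. Meshulam, On products of projections, *Discrete Math.* 154:307–310 (1996).
14. K. Mishchenko, F. Bach, M. Even, and B. Woodworth, Asynchronous SGD beats minibatch SGD under arbitrary delays, *Adv. Neural Inform. Process. Systems* 35 (2022).
15. A. Vladimirov, L. Elsner, and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, *Linear Algebra Appl.* 312:125–134 (2000).
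16. X. Wu, C. Liu, S. Magnússon, and M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, arXiv:2305.08535.
17. Delay-independent constant stepsizes suffice for pure asynchronous SGD, preprint, arXiv:2612.47628.
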